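\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator*{\Res}{Res}

\title{A short proof of Lacour's rates of convergence\\ for supersmooth deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lacour's explicit rates for deconvolving a supersmooth density from supersmooth noise. The rates are read off the Taylor series of a single inverse function. The same argument gives a closed formula for their coefficients, which were originally defined by a recursion.

\medskip
\noindent\textbf{R\'esum\'e. Une preuve courte des vitesses de Lacour en d\'econvolution.}
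Nous d\'eduisons les vitesses de Lacour de la s\'erie de Taylor d'une seule fonction r\'eciproque, ce qui fournit aussi une formule ferm\'ee pour leurs coefficients.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

Lacour \cite{L} a explicit\'e les vitesses de d\'econvolution lorsque les transform\'ees de Fourier de la densit\'e et du bruit d\'ecroissent respectivement comme $e^{-a|t|^r}$ et $e^{-b|t|^s}$. Nous red\'emontrons son r\'esultat (th\'eor\`eme~\ref{main}) sans d\'evelopper la fen\^etre. L'\'equation \eqref{balance} d\'efinit une fr\'equence de coupure $T$ qui \'equilibre les majorations du carr\'e du biais et de la variance. Le cas $r=s$ est imm\'ediat. Si $r<s$, la quantit\'e $x=2aT^r$ v\'erifie $x=c(N-x)^{r/s}$, o\`u $N$ est proche de $\ln n$, et le th\'eor\`eme d'inversion locale en donne le d\'eveloppement. Le cas $r>s$ est sym\'etrique.

\section{Introduction}

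Suppose that we observe
\[
Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the $2n$ variables $X_i,\varepsilon_i$ are independent. Each $X_i$ has the density $g$ that we wish to recover, and each $\varepsilon_i$ has a given density $f_\varepsilon$.

Write $u^*(t)=\int e^{\ii tx}u(x)\,dx$. Throughout, $a,b,r,s,L>0$ and $\gamma,\delta\in\mathbb R$ are fixed. The condition on the noise is:
\begin{description}
\item[N1.] For some $k_0,k_1>0$ and all real $t$,
\[
k_0\le |f_\varepsilon^*(t)|\,(t^2+1)^{\gamma/2}e^{b|t|^s}\le k_1 .
\]
\end{description}
The target $g$ ranges over the class $\mathcal A_{\delta,r,a}(L)$ of probability densities such that
\[
\int |g^*|^2w\le L,\qquad\text{where } w(t)=(t^2+1)^\delta e^{2a|t|^r}.
\]
Since $g^*$ is integrable, we take $g$ continuous. Both $g$ and $f_\varepsilon$ are called supersmooth.

For targets of finite smoothness, supersmooth noise allows only logarithmic rates \cite{CH,F}. Supersmooth targets were studied in \cite{PV,B,BT,CRT}. Comte, Rozenholc and Taupin \cite{CRT} noticed that the form of the rate changes whenever $r/s$ or $s/r$ crosses a value $k/(k+1)$, and computed the first cases. Lacour \cite{L} obtained the general formula. Her proof postulates a bandwidth with $k+1$ unknown coefficients, expands the optimality equation by the binomial and multinomial formulas, and solves a triangular system. The risk at that bandwidth then has to be evaluated in the same way. Later work refers to \cite{L} for the formulas \cite{BC}, or follows the same method \cite[Appendix]{M}.

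This Note replaces those computations by one application of the inverse function theorem. Two ingredients are borrowed. Defining the bandwidth by an equation like \eqref{balance} below is due to Butucea and Tsybakov \cite{BT}. They use the right-hand side $\ln n-(\ln\ln n)^2$ when $r<s$ and $\delta=0$, observe that the precise correction to $\ln n$ does not matter, and leave the rate implicit for $r>s/2$. The series that we meet is the classical one of Lambert and Euler for a root of a trinomial (see \cite{G}), and we compute it by the usual residue proof of Lagrange's inversion formula. We are not aware of an earlier use of this series for these rates.

\section{Estimators and preliminary results}

\subsection{Estimators}

For a bandwidth $h>0$, put $T=1/h$. The deconvolution kernel estimator is
\[
\hat g_n(x)=\frac1n\sum_{i=1}^nK_h(x-Y_i),\qquad K_h^*=\frac{\one_{[-T,T]}}{f_\varepsilon^*}.
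\]
Its risks are $\MISE=\E\|g-\hat g_n\|_2^2$ and $\MSE=\E|g(x)-\hat g_n(x)|^2$. To treat them together, set
\[
B(T)=T^pe^{-2aT^r},\qquad V(T)=\frac{T^qe^{2bT^s}}{n},
\]
with $p$ and $q$ taken from Table~\ref{pq}. All implied constants below are independent of $n$, $g$ and $x$.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
 & $p$ & $q$\\
\hline
MISE & $-2\delta$ & $2\gamma+1-s$\\
MSE & $-2\delta+1-r$ & $2\gamma+1-s-(s-1)_+$\\
\hline
\end{tabular}
\caption{Exponents in the bounds for the squared bias and the variance.}\label{pq}
\end{table}

\begin{proposition}\label{kernel}
Assume N1 and $g\in\mathcal A_{\delta,r,a}(L)$. As $T\to\infty$, each of the two risks of $\hat g_n$ is $O(B(T)+V(T))$.
\end{proposition}

The projection estimator of \cite{CRT} uses the functions $\varphi_{m,j}(x)=\sqrt{L_m}\,\varphi(L_mx-j)$, where $\varphi(x)=\sin(\pi x)/(\pi x)$. It is
\[
\tilde g_m=\sum_{|j|\le K_n}\hat a_{m,j}\varphi_{m,j},\qquad
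\hat a_{m,j}=\frac1{2\pi n}\sum_{i=1}^n\int e^{\ii tY_i}\frac{\varphi_{m,j}^*(-t)}{f_\varepsilon^*(t)}\,dt .
\]
We take $K_n\ge n$, as in \cite{CRT}, and the real parameter $L_m=T/\pi$, as in \cite{L}.

\begin{proposition}\label{proj}
Assume N1, $g\in\mathcal A_{\delta,r,a}(L)$ and $\int x^2g^2(x)\,dx\le M$ for a fixed $M$. Then the MISE bound of Proposition~\ref{kernel} also holds for $\tilde g_m$.
\end{proposition}

These standard bounds come from \cite{BT} and \cite{CRT}, and are quoted without proof in \cite{L}. We prove them in Section~\ref{standard} to make the Note self-contained.

\subsection{Rates of convergence}

Instead of differentiating $B+V$, we balance its two terms. Let $\ell=\ln n$ and $\nu=\max(r,s)$. For large $n$, let $T_n$ be the unique positive solution of
\begin{equation}\label{balance}
2aT^r+2bT^s=N,\qquad\text{where } N=\ell+\frac{p-q}{\nu}\ln\ell .
\end{equation}
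Then $T_n\asymp\ell^{1/\nu}$, meaning that the ratio stays between two positive constants. Exponentiating \eqref{balance} gives
\begin{equation}\label{R}
R_n:=\ell^{p/\nu}e^{-2aT_n^r}=\frac{\ell^{q/\nu}}{n}\,e^{2bT_n^s}.
\end{equation}
Hence $B(T_n)\asymp R_n\asymp V(T_n)$, and the risk at $T=T_n$ is $O(R_n)$. To find the rate, it is thus enough to know either $2aT_n^r$ or $2bT_n^s$ up to a bounded error.

\section{Results}

Put $\lambda=r/s$ and $\mu=s/r$. For integers $i\ge0$, define
\begin{equation}\label{coef}
b_i=\frac1{i+1}\binom{(i+1)\lambda}{i}\left(\frac{-2a}{(2b)^\lambda}\right)^{i+1},\qquad
d_i=\frac1{i+1}\binom{(i+1)\mu}{i}\left(\frac{-2b}{(2a)^\mu}\right)^{i+1},
\end{equation}
where $\binom yi=y(y-1)\cdots(y-i+1)/i!$. The following is Theorem~3.1 of \cite{L}, with its coefficients in closed form.

\begin{theorem}\label{main}
Assume N1 and $g\in\mathcal A_{\delta,r,a}(L)$, and let $k\ge0$ be an integer. With $h=1/T_n$, the risks of $\hat g_n$ satisfy the following bounds.
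\begin{itemize}
\item For $r=s$, with $\xi=[2\delta b+(s-2\gamma-1)a]/[(a+b)s]$,
\begin{align*}
\MISE&=O\Big(n^{-a/(a+b)}(\ln n)^{-\xi}\Big),\\
\MSE&=O\Big(n^{-a/(a+b)}(\ln n)^{-\xi+\frac{(1-s)_+b}{(a+b)s}}\Big).
\end{align*}
\item For $r<s$ and $\frac{k}{k+1}<\lambda\le\frac{k+1}{k+2}$,
\begin{align*}
\MISE&=O\Big((\ln n)^{-2\delta/s}\exp\Big[\sum_{i=0}^kb_i(\ln n)^{(i+1)\lambda-i}\Big]\Big),\\
\MSE&=O\Big((\ln n)^{(1-2\delta-r)/s}\exp\Big[\sum_{i=0}^kb_i(\ln n)^{(i+1)\lambda-i}\Big]\Big).
\end{align*}
\item For $r>s$ and $\frac{k}{k+1}<\mu\le\frac{k+1}{k+2}$,
\begin{align*}
\MISE&=O\Big(\frac{(\ln n)^{(1+2\gamma-s)/r}}{n}\exp\Big[-\sum_{i=0}^kd_i(\ln n)^{(i+1)\mu-i}\Big]\Big),\\
\MSE&=O\Big(\frac{(\ln n)^{(1+2\gamma-s-(s-1)_+)/r}}{n}\exp\Big[-\sum_{i=0}^kd_i(\ln n)^{(i+1)\mu-i}\Big]\Big).
\end{align*}
\end{itemize}
If moreover $\int x^2g^2(x)\,dx\le M$, the MISE bounds hold for $\tilde g_m$ with $L_m=T_n/\pi$.
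\end{theorem}

For example, with $c=2a/(2b)^\lambda$, the first coefficients are $b_0=-c$, $b_1=\lambda c^2$ and $b_2=-\lambda(3\lambda-1)c^3/2$. As in \cite{L}, the theorem concerns upper bounds. Minimax lower bounds for part of the parameter range are proved in \cite{BT,BC}.

\section{Proof of Theorem \ref{main}}\label{proof}

We evaluate $R_n$ in \eqref{R}.

\begin{itemize}
\item \emph{Case $r=s$.} Here $2aT_n^r=aN/(a+b)$, so
\[
R_n=n^{-a/(a+b)}\,\ell^{(pb+qa)/((a+b)s)} .
\]
For the MISE, the exponent of $\ell$ is $-\xi$. For the MSE, the quantity $pb+qa$ changes by $(1-s)b-(s-1)_+a$, which is at most $(1-s)_+b$.

\item \emph{Case $r<s$.} Put $x=2aT_n^r$ and $c=2a/(2b)^\lambda$. By \eqref{balance}, $x=c(N-x)^\lambda$. Thus $x/N\to0$ and
\[
\psi(-x/N)=N^{\lambda-1},\qquad\text{where }\psi(u)=\frac{-u}{c(1+u)^\lambda}.
\]
The function $\psi$ is holomorphic near $0$, with $\psi(0)=0$ and $\psi'(0)\ne0$. It therefore has a local inverse $U(z)=\sum_{i\ge0}\beta_iz^{i+1}$. The substitution $u=U(z)$ gives
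\[
(i+1)\beta_i=\Res_{z=0}\frac{U'(z)}{z^{i+1}}
=\Res_{u=0}\frac{(-c)^{i+1}(1+u)^{(i+1)\lambda}}{u^{i+1}}
=(-c)^{i+1}\binom{(i+1)\lambda}{i},
\]
that is, $\beta_i=b_i$. So for large $n$,
\begin{equation}\label{expansion}
-2aT_n^r=N\,U(N^{\lambda-1})=\sum_{i=0}^kb_iN^{(i+1)\lambda-i}+O\big(N^{(k+2)\lambda-(k+1)}\big).
\end{equation}
The remainder is bounded because $\lambda\le(k+1)/(k+2)$. Every exponent $\theta$ in the sum is less than $1$, so $N^\theta-\ell^\theta=O(\ell^{\theta-1}\ln\ell)\to0$, and we may replace $N$ by $\ell$. The first expression in \eqref{R} becomes
\[
R_n\asymp\ell^{p/s}\exp\Big[\sum_{i=0}^kb_i\ell^{(i+1)\lambda-i}\Big].
\]

\item \emph{Case $r>s$.} The expansion above used only $2aT_n^r+2bT_n^s=N=\ell+O(\ln\ell)$. Exchanging $(a,r)$ and $(b,s)$ therefore gives $-2bT_n^s=\sum_{i=0}^kd_i\ell^{(i+1)\mu-i}+O(1)$. The second expression in \eqref{R} becomes
\[
R_n\asymp\frac{\ell^{q/r}}{n}\exp\Big[-\sum_{i=0}^kd_i\ell^{(i+1)\mu-i}\Big].
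\]
\end{itemize}
Inserting $p$ and $q$ from Table~\ref{pq} completes the proof. \hfill$\square$

\paragraph{Comparison with the original statement.} The following remarks are not needed for the proof.

(i) \emph{The coefficients are those of \cite{L}.} Comparing powers of $z$ in $U=-cz(1+U)^\lambda$ gives $b_0=-c$ and
\[
b_i=-c\sum_{j=1}^i\binom\lambda j\sum_{\substack{p_1+\dots+p_j=i\\ p_1,\dots,p_j\ge1}}b_{p_1-1}\cdots b_{p_j-1}\qquad(i\ge1).
\]
This is the recursion that defines them there. The $d_i$ follow by symmetry.

(ii) \emph{Balancing loses only a constant factor.} Beyond some $T_0$ independent of $n$, the function $B$ decreases and $V$ increases. So for large $n$ and all $T\ge T_0$, we have $B(T)+V(T)\ge\min(B(T_n),V(T_n))\asymp R_n$.

(iii) \emph{The proof also covers the bandwidths used in \cite{L}.} They satisfy $T\asymp\ell^{1/\nu}$ and $e^{2aT^r+2bT^s}\asymp nT^{p-q+r-s}$. This changes $N$ by $O(1)$ if $r=s$ and by $O(\ln\ell)$ otherwise, which affects none of the three evaluations. Moreover $V/B\asymp T^{r-s}$, so the term evaluated in each case has the order of $B+V$.

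\section{Proofs of Propositions \ref{kernel} and \ref{proj}}\label{standard}

\paragraph{Proof of Proposition \ref{kernel}.}
We follow the usual argument of \cite{BT,BC}, dropping factors $1/(2\pi)$ from upper bounds. For $j=1,2$, let $I_j=\int_{-T}^T|f_\varepsilon^*|^{-j}$. By N1 and l'H\^opital's rule,
\begin{equation}\label{integrals}
I_j=O\big(T^{j\gamma+1-s}e^{jbT^s}\big),\qquad
\int_{|t|>T}\frac1w=O\big(T^{-2\delta+1-r}e^{-2aT^r}\big).
\end{equation}
We have $\|K_h\|_\infty\le I_1$ and $\|K_h\|_2^2\le I_2$, and the Fourier transform of $\E\hat g_n$ is $g^*\one_{[-T,T]}$. For large $T$, the weight $w$ increases on $[T,\infty)$, so Plancherel's formula gives
\[
\MISE\le\int_{|t|>T}|g^*|^2+\frac{\|K_h\|_2^2}{n}\le\frac{L}{w(T)}+\frac{I_2}{n}.
\]
The density of $Y_1$ is bounded by $\|f_\varepsilon^*\|_1$, which is finite by N1. Fourier inversion and the Cauchy--Schwarz inequality then give
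\[
\MSE\le\Big(\int_{|t|>T}|g^*|\Big)^2+\frac{\E|K_h(x-Y_1)|^2}{n}
\le L\int_{|t|>T}\frac1w+\frac{\min(I_1^2,\ \|f_\varepsilon^*\|_1I_2)}{n}.
\]
Both claims follow from \eqref{integrals}, since $\min(2\gamma+2-2s,\,2\gamma+1-s)=2\gamma+1-s-(s-1)_+$. \hfill$\square$

\paragraph{Proof of Proposition \ref{proj}.}
We have $\varphi_{m,j}^*(t)=L_m^{-1/2}e^{\ii jt/L_m}\one_{[-T,T]}(t)$. Hence the $\varphi_{m,j}$, $j\in\mathbb Z$, form an orthonormal basis of the space of $L^2$ functions whose Fourier transform vanishes outside $[-T,T]$. This space contains $\hat g_n$, and $\hat a_{m,j}=\langle\hat g_n,\varphi_{m,j}\rangle$ by Parseval's formula. By Pythagoras' theorem,
\[
\|g-\tilde g_m\|_2^2\le\|g-\hat g_n\|_2^2+\sum_{|j|>K_n}|\langle g,\varphi_{m,j}\rangle|^2 .
\]
Now $|g^*|\le1$, and the moment condition makes $g^*$ locally absolutely continuous with $\|(g^*)'\|_2^2\le2\pi M$. Integration by parts and the Cauchy--Schwarz inequality give, for $j\neq0$,
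\[
|\langle g,\varphi_{m,j}\rangle|
=\frac1{2\pi\sqrt{L_m}}\Big|\int_{-T}^Tg^*(t)e^{-\ii jt/L_m}\,dt\Big|
\le\frac{\sqrt{L_m}}{2\pi|j|}\big(2+\sqrt{4\pi MT}\big)=O\Big(\frac{T}{|j|}\Big).
\]
As $K_n\ge n$, the sum over $|j|>K_n$ is $O(T^2/n)$. This is $O(V(T))$ because $b,s>0$. \hfill$\square$

\end{document}
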